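\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\G}{\mathbb G}
\newcommand{\Sd}{\mathcal S_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ob}{\overline b}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\title{Linear Regressions with Regressors Split Across Datasets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D'Haultf{\oe}uille, Gaillac and Maurel obtain sharp bounds on regression coefficients from two unmatched datasets, one of which contains every regressor. We remove this requirement. For any number of datasets and any allocation of the variables among them, the sharp bounds are the values of an unconstrained max--min problem, even though the identified set may be nonconvex or unbounded. With two datasets, this problem involves only optimal transport in the plane, and only quantile functions if a single regressor is missing from the dataset of the outcome. We give a criterion for the bounds to be finite, and show that computing them is NP-hard in general. With discrete common variables and moments of order $4+\eps$, the plug-in estimator of the identified set converges at the parametric rate in any dimension, and we derive the limit distribution of the estimated bounds.
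\end{abstract}

\section{Introduction}

The variables that a researcher wants in one regression are frequently held in separate files with no common identifier. \citet[hereafter DGM]{DGM} study two such files, one containing the outcome $Y$ and the other the regressors $X\in\R^p$, with possibly some variables $W$ in both. Their main result (Theorems 1 and 2) is that the coefficient $b^0$ of the best linear predictor has a convex and compact identified set $\B$, and that the sharp upper bound on $d'b^0$ is
\begin{equation}\label{eq:DGM}
\ob_d=E\Big[F^{-1}_{d'E(XX')^{-1}X|W}(U|W)\,F^{-1}_{Y|W}(U|W)\Big].
\end{equation}
Here $F^{-1}_{\cdot|W}$ is a conditional quantile function, and $U$ is uniform on $[0,1]$ and independent of $W$.

This result needs one dataset to contain all the regressors. Once one regressor is recorded only with $Y$ and another only elsewhere, $E(XX')$ is not identified. The coefficient is then a nonlinear function of the unknown joint distribution, and $\B$ can be nonconvex or unbounded. DGM list this situation, and that of three datasets, among those they do not treat.

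Our main result, Theorem \ref{thm:main}, gives the sharp bounds for any number of datasets with arbitrary overlaps, under second moments only:
\[
\ob_d=\sup_{u\in\R^p}\ \inf_{t\in\R^p}\ \big\{d'(u-t)+T(u-t,t)\big\},
\]
where $T(b,t)$ is the largest value of $E[(t'X)(Y-X'b)]$ compatible with the data. The problem has no constraints, its inner part is convex, and it reduces to \eqref{eq:DGM} in the setting of DGM.

We then specialize to two datasets. There, $T$ is a quadratic transport problem in the plane, whatever $p$. For continuous regressors, we give a necessary and sufficient condition for $\B$ to be bounded. When a single regressor is missing from the dataset of $Y$, we obtain an explicit quantile formula for its coefficient. We also show how far such simplifications can go. Every planar quadratic transport problem is embedded in a regression with three regressors, and approximating the bounds is NP-hard as soon as a single regressor is separated from the others.

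Finally, we study estimation when the common variables are discrete. With moments of order $4+\eps$ and no smoothness condition, the plug-in estimator of $\B$ converges at the rate $n^{-1/2}$ in Hausdorff distance, for any number of regressors and datasets. If transport potentials are unique, the estimated bound converges in distribution to the maximum of a Gaussian process.

\paragraph{Related literature.} \citet{Pacini} and DGM assume that the regressors are observed jointly. \citet{Hwang} allows regressors observed only with $Y$ and obtains outer bounds. \citet{KS} combine short regressions under a restriction on the unknown correlations, and \citet{Moon} bounds conditional means from the marginals of discrete covariates. \citet{Gao} use multi-marginal transport for parameters that are linear in the joint distribution.

Apart from DGM, the closest work is \citet{FPPS}, who characterize the identified set of a general two-sample moment model by a continuum of transport inequalities. For two datasets, $T$ is their functional applied to the normal equations, and the description \eqref{eq:set} of $\B$ below is theirs. It is a membership test, which leaves $\ob_d$ as a supremum under infinitely many nonconvex constraints, over a set that may have empty interior. To our knowledge, the unconstrained representation, the finiteness criterion, the explicit formula, the hardness results and the sampling theory given here are new. \citet{FL} develop inference for such moment models through regularized transport, whereas we target the sharp set itself.

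Our representation rests on polarization, the classical device of writing a bilinear form as a difference of two quadratic forms. A variational linearization of a quadratic function of the coupling is used for Gromov--Wasserstein distances by \citet{Zhang}, with rates for unbounded marginals in \citet{KW}. On the statistical side, \citet{HSM} show that low-dimensional structure governs the rate of empirical transport, and \citet{HKSM} and \citet{HMWM} derive limit laws from duality, the latter with estimated costs. \citet{SH} obtain rates for a fixed cost and two unbounded marginals by decomposing the optimal plan. We need a limit law and uniformity in the cost under moment conditions alone, and we decompose the potentials instead.

\paragraph{Outline.} Section \ref{sec:setup} describes the set-up. Section \ref{sec:ident} treats identification and Section \ref{sec:est} estimation and inference. Section \ref{sec:concl} concludes. All proofs are in the appendix.

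\section{Set-up and motivation}\label{sec:setup}

\subsection{Set-up}

Let $Z$ be a random vector made of $V=(Y,X')'\in\R^{p+1}$ and any auxiliary variables. Each of $J\ge2$ datasets identifies the distribution of a subvector of $Z$, and every component of $Z$ appears in at least one dataset. Let $\Pi$ be the set of distributions of $Z$ with these $J$ marginals. For $\pi\in\Pi$, let $\Sigma_\pi=E_\pi(XX')$ and, if this matrix is nonsingular, $b_\pi=\Sigma_\pi^{-1}E_\pi(XY)$. The identified sets of $b^0$ and $d'b^0$ are
\[
\B=\{b_\pi:\pi\in\Pi,\ \Sigma_\pi\text{ nonsingular}\},\qquad \B_d=\{d'b:b\in\B\}.
\]
We study $\ob_d=\sup\B_d$; the lower bound is $-\ob_{-d}$.

\begin{hyp}\label{hyp:mom}
$E\|V\|^2<\infty$ and $E(XX')$ is nonsingular.
\end{hyp}

Some results also require the data to rule out perfect collinearity. In the setting of DGM, this follows from Assumption \ref{hyp:mom}.

\begin{hyp}\label{hyp:rank}
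$\Sigma_\pi$ is nonsingular for every $\pi\in\Pi$.
\end{hyp}

We say that the datasets have a \emph{common core} $W$ if the variables shared by any two of them are exactly $W$. This always holds when $J=2$. We then write $V=V_1+\dots+V_J$, with $V_j=(Y_j,X_j')'\in\R^{p+1}$. For $j\ge2$, $V_j$ keeps the components of $V$ found only in dataset $j$ and has zeros elsewhere, and $V_1$ keeps the remaining ones. Dataset $j$ thus identifies the distribution of $(V_j,W)$.

\subsection{Motivation}

\paragraph{Missing controls.} A survey records wages, schooling and tenure, while ability is measured in another source that does not record tenure. To use \eqref{eq:DGM}, one must drop tenure from the regression, which changes the parameter.

\paragraph{Several short regressions.} Two studies observe the same outcome with different regressors, and the long regression is of interest. Then $Y$ is a component of $W$.

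\paragraph{Separate tabulations.} An agency publishes the distribution of each variable by area, with no cross-tabulation. Then $W$ is the area, and each variable is a dataset.

\section{Identification}\label{sec:ident}

\subsection{Any number of datasets}

For $b,t,u\in\R^p$, define
\[
T(b,t)=\max_{\pi\in\Pi}E_\pi\big[(t'X)(Y-X'b)\big],\qquad H(u,t)=d'(u-t)+T(u-t,t),
\]
and $\Psi(u)=\inf_{t\in\R^p}H(u,t)$. The function $H(u,\cdot)$ is convex. Under Assumption \ref{hyp:rank}, call $\pi\in\Pi$ \emph{extremal} if $d'b_\pi=\ob_d$, and let
\[
\Sd=\{(b_\pi,\Sigma_\pi^{-1}d):\pi\text{ extremal}\}.
\]

\begin{thm}\label{thm:main}
Suppose that Assumption \ref{hyp:mom} holds, and let $d\in\R^p$.
\begin{enumerate}
\item[(i)] $\B_d$ is an interval, $\Psi$ is finite, and, with both sides possibly infinite,
\begin{equation}\label{eq:main}
\ob_d=\sup_{u\in\R^p}\Psi(u).
\end{equation}
\item[(ii)] If Assumption \ref{hyp:rank} also holds, then $\B$ and $\Sd$ are nonempty and compact, and
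\begin{equation}\label{eq:set}
\B=\{b\in\R^p:T(b,t)\ge0\text{ for all }t\in\R^p\}.
\end{equation}
The maximizers of $\Psi$ are the points $u^*=b+t$ with $(b,t)\in\Sd$. For such a point, $t$ is the unique minimizer of $H(u^*,\cdot)$, the corresponding extremal distributions attain $T(b,t)=0$, and
\begin{equation}\label{eq:grid}
\Psi(u)\ge\ob_d-\tfrac14E\big[\|X\|^2\big]\,\|u-u^*\|^2\qquad\text{for all }u\in\R^p.
\end{equation}
\end{enumerate}
\end{thm}

The theorem replaces a nonlinear optimization over joint distributions by linear ones. The reason is the following identity, in which $a_\pi=\Sigma_\pi^{-1}d$ and $\|x\|_\pi^2=x'\Sigma_\pi x$:
\begin{align}
\ell_\pi(u,t)&:=d'(u-t)+E_\pi\big[(t'X)(Y-X'(u-t))\big]\notag\\
&\;=d'b_\pi-\tfrac14\|u-b_\pi-a_\pi\|_\pi^2+\big\|t-\tfrac12(u-b_\pi+a_\pi)\big\|_\pi^2.\label{eq:polar}
\end{align}
The first line is affine in $\pi$, and the second has saddle value $d'b_\pi$. By \eqref{eq:grid}, a grid of mesh $\sqrt\epsilon$ on a ball containing $u^*$ gives $\ob_d$ up to $O(\epsilon)$. A guaranteed global solution thus takes $O(\epsilon^{-p/2})$ convex minimizations.

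If one dataset contains all the regressors, then $t=E(XX')^{-1}d$ on $\Sd$. The equality $T(b,t)=0$ then reads $\ob_d=\max_\pi E_\pi[(t'X)Y]$, which is \eqref{eq:DGM}.

\paragraph{Convexity can fail.} Let $X=(X_o,X_i)'$, let the datasets be $(Y,X_i,W)$ and $(X_o,W)$, and let $W$ be uniform on $\{0,1\}$. If $W=0$, let $(Y,X_o,X_i)=(1,1,0)$. If $W=1$, let $Y=0$ and let $X_o$ and $X_i$ be uniform on $\{-1,1\}$. Their correlation $s\in[-1,1]$ is unrestricted, and $b_\pi=(1,-s)'/(2-s^2)$. Thus $\B$ is an arc of a hyperbola.

\subsection{Two datasets}

\subsubsection{Main result}

For distributions $\mu,\nu$ on $\R^2$, let $\mathcal M(\mu,\nu)$ be the maximum of $E[R'S]$ over all couplings of $R\sim\mu$ and $S\sim\nu$. Given $(b,t)$, let $\eta_j=t'X_j$ and $e_j=Y_j-X_j'b$.

\begin{thm}\label{thm:two}
Suppose that Assumption \ref{hyp:mom} holds and $J=2$.
\begin{enumerate}
\item[(i)] For all $(b,t)$,
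\begin{equation}\label{eq:plane}
T(b,t)=E[\eta_1e_1]+E[\eta_2e_2]+E\big[\mathcal M\big(F_{(e_1,\eta_1)|W},F_{(\eta_2,e_2)|W}\big)\big].
\end{equation}
\item[(ii)] Assumption \ref{hyp:rank} fails if and only if, for some $a\ne0$, $(a'X_1,W)$ and $(-a'X_2,W)$ have the same distribution.
\item[(iii)] Suppose also that $Y$ is in the first dataset and is not almost surely a function of $(X_1,W)$, and that each nontrivial linear combination of the regressors found only in the second dataset is, almost surely, atomless conditionally on $W$. Then $\B$ is bounded if and only if Assumption \ref{hyp:rank} holds.
\end{enumerate}
\end{thm}

Under the conditions of (iii), all the bounds are therefore finite unless an index of the regressors of one dataset has the same conditional distribution as an index of those of the other. This is a property of the observed distributions.

\subsubsection{A single outside regressor}

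Let $X=(X_o,X_i')'$, where $X_o$ is scalar and found only in the second dataset, while $(Y,X_i)$ is in the first. Then $(\eta_2,e_2)=(t_o,-b_o)X_o$, with $t_o$ and $b_o$ the first components of $t$ and $b$. On the line, the expected product is maximized by the quantile coupling \citep{CSS}. Hence the last term of \eqref{eq:plane} is
\[
E\Big[F^{-1}_{X_o|W}(U|W)\,F^{-1}_{t_oe_1-b_o\eta_1|W}(U|W)\Big],
\]
and the bounds on every coefficient involve quantile functions only. For the upper bound $\ob_o$ on the coefficient of $X_o$, a single optimization is enough. Let $\widetilde Y$ be the residual of the regression of $Y$ on $X_i$, and
\[
L(\gamma)=E\Big[F^{-1}_{X_o|W}(U|W)\,F^{-1}_{\widetilde Y+\gamma'X_i|W}(U|W)\Big],\qquad
c(\gamma)=\big(E[X_o^2]\,E[(\gamma'X_i)^2]\big)^{1/2}.
\]

\begin{prop}\label{prop:scalar}
Suppose that Assumption \ref{hyp:mom} holds. Then
\[
\ob_o=\begin{cases}
\displaystyle\sup_{\gamma:\,L(\gamma)>c(\gamma)}\frac{L(\gamma)+\sqrt{L(\gamma)^2-c(\gamma)^2}}{2E[X_o^2]}&\text{if }L(0)>0,\\[4mm]
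\displaystyle\inf_{\gamma:\,L(\gamma)<-c(\gamma)}\frac{L(\gamma)-\sqrt{L(\gamma)^2-c(\gamma)^2}}{2E[X_o^2]}&\text{if }L(0)<0.
\end{cases}
\]
If $L(0)=0$ and Assumption \ref{hyp:rank} holds, then $\ob_o=0$.
\end{prop}

The sign of $\ob_o$ is thus that of the single quantile integral $L(0)$. As an example, suppose that there is no $W$, that $(Y,X_i)$ is centered normal with $E[\widetilde Y^2]=\sigma^2>0$, and that $E[X_o^2]=1$. Let $r=E[F_{X_o}^{-1}(U)\Phi^{-1}(U)]$, with $\Phi$ the standard normal cdf. Then $L(\gamma)=r(\sigma^2+c(\gamma)^2)^{1/2}$, and
\[
\ob_o=\sigma r\quad\text{if }r^2\le\tfrac12,\qquad \ob_o=\frac{\sigma}{2\sqrt{1-r^2}}\quad\text{otherwise}.
\]
The bound is finite unless $X_o$ is itself standard normal, although second moments alone would give no finite bound.

\subsubsection{Can the bounds be simplified further?}

Compared with \eqref{eq:DGM}, the general formula has two more costly ingredients: transport in the plane, and a nonconcave maximization over $u$. Both reflect the problem itself.

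\begin{prop}\label{prop:hard}
Consider problems with $J=2$ satisfying Assumptions \ref{hyp:mom} and \ref{hyp:rank}.
\begin{enumerate}
\item[(i)] Let $\mu,\nu$ be distributions on $\R^2$ with finite second moments. By giving them weight $s$ and putting the remaining weight on three fixed points, one obtains a problem with $p=3$ in which
\[
\lim_{s\to0}\ \ob_d/s=\mathcal M(\mu,\nu)+\int r_1r_2\,d(\mu+\nu)(r).
\]
\item[(ii)] For finitely supported distributions with rational entries, with $p$ part of the input, approximating $\ob_d$ within any fixed factor is NP-hard. This holds even if only one regressor is observed with $Y$, and even if only one regressor is not.
\end{enumerate}
\end{prop}

By contrast, \eqref{eq:DGM} needs only a matrix inversion and sorting. Unless $\mathrm P=\mathrm{NP}$, no formula that can be evaluated in polynomial time extends it to either pattern in (ii).

\section{Estimation and inference}\label{sec:est}

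\subsection{Computation of the estimator}

\begin{hyp}\label{hyp:sample}
The datasets have a common core $W$ with finite support, and $E\|V\|^q<\infty$ for some $q>4$. We observe $J$ independent i.i.d.\ samples $(V_{ji},W_{ji})_{i\le n_j}$. With $n=\min_jn_j$ and $N=\sum_jn_j$, we have $n\to\infty$, $n/n_j\to\lambda_j\in[0,1]$ and $n/N\to\lambda_0$.
\end{hyp}

Let $p_w=P(W=w)$ and let $P_{jw}$ be the distribution of $V_j$ given $W=w$. Let $\wh p_w$ be the frequency of $w$ in the pooled samples, and $\wh P_{jw}$ the empirical counterpart of $P_{jw}$. Let $\wh\Pi$ be the set of distributions of $(V_1,\dots,V_J,W)$ with cell probabilities $\wh p_w$ and conditional marginals $\wh P_{jw}$. Replacing $\Pi$ by $\wh\Pi$ defines $\wh\B$, $\wh{\ob}_d$, $\wh T$, $\wh H$ and $\wh\Psi$, with probability approaching one. Theorem \ref{thm:main} then applies to $\wh\Pi$, so $\wh{\ob}_d=\sup_u\wh\Psi(u)$. There is no tuning parameter. When $J=2$, evaluating $\wh T$ means solving, in each cell, a transport problem between two planar point clouds.

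\subsection{Asymptotic properties and inference}

For $\theta=(b,t)$ and $v=(y,x')'$, let $c_\theta(v)=(t'x)(y-x'b)$. \emph{Potentials} for $\theta$ in cell $w$ are integrable functions $f^\theta_{jw}:\R^{p+1}\to(-\infty,\infty]$, $j\le J$, that minimize $\sum_j\int f^\theta_{jw}\,dP_{jw}$ subject to
\[
\textstyle\sum_jf^\theta_{jw}(v_j)\ge c_\theta\big(\sum_jv_j\big)\qquad\text{for all }(v_1,\dots,v_J).
\]
They exist and are square integrable (Appendix \ref{app:lemmas}).

\begin{hyp}\label{hyp:uniq}
For all $\theta\in\Sd$ and all $w$, the potentials are unique up to additive constants and null sets.
\end{hyp}

\begin{prop}\label{prop:uniq}
Under Assumptions \ref{hyp:mom}--\ref{hyp:sample}, Assumption \ref{hyp:uniq} holds if each cell $w$ satisfies one of the following conditions.
\begin{enumerate}
\item[(i)] $P_{jw}$ has convex support for all $j$ except possibly one.
\item[(ii)] $J=2$, each of the two supports is a finite union of disjoint closed convex sets (for instance points), and no nonempty proper subfamily of the sets for $P_{1w}$ has the same probability as a subfamily of those for $P_{2w}$.
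\end{enumerate}
\end{prop}

No density is required. Conditions like (ii) appear in \citet{SHM} and in Assumption 3(i) of DGM. Now let
\[
\psi_j^\theta(v,w)=f^\theta_{jw}(v)-\int f^\theta_{jw}\,dP_{jw},\qquad \tau^\theta(w)=\sum_j\int f^\theta_{jw}\,dP_{jw},
\]
and let $d_H$ denote the Hausdorff distance.

\begin{thm}\label{thm:est}
Suppose that Assumptions \ref{hyp:mom}--\ref{hyp:sample} hold.
\begin{enumerate}
\item[(i)] $d_H(\wh\B,\B)=O_P(n^{-1/2})$. In particular, $\sup_{\|d\|\le1}|\wh{\ob}_d-\ob_d|=O_P(n^{-1/2})$.
\item[(ii)] If Assumption \ref{hyp:uniq} also holds, then
\[
\sqrt n\,\big(\wh{\ob}_d-\ob_d\big)\stackrel{d}{\longrightarrow}\max_{\theta\in\Sd}\G(\theta),
\]
where $\G$ is a continuous centered Gaussian process with covariance
\[
E[\G(\theta)\G(\vartheta)]=\lambda_0\operatorname{Cov}\big(\tau^\theta(W),\tau^\vartheta(W)\big)+\sum_{j=1}^J\lambda_jE\big[\psi_j^\theta(V_j,W)\psi_j^\vartheta(V_j,W)\big].
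\]
The limit is normal if $\Sd$ is a singleton.
\end{enumerate}
\end{thm}

\paragraph{Remarks on the result.} The rate does not deteriorate with $p$ or $J$. One cannot obtain it by first estimating the set of feasible matrices $E_\pi(VV')$. The support function of that set includes the quadratic transport cost between two blocks of $k$ variables, whose plug-in error can be of order $n^{-2/k}$ when $k\ge5$ \citep{MNW}.

The theorem also adds to DGM in their own setting, where $\wh{\ob}_d$ is their estimator. Part (i) allows arbitrary atoms and gaps in the distributions. Under their Assumption 3(iii), $Y$ has interval support, so Proposition \ref{prop:uniq}(i) applies. Moreover $d'E(XX')^{-1}X$ is atomless, so the extremal distribution is unique. Part (ii) therefore gives their Theorem 3 in that case without its density and hazard rate conditions. It does not contain their cases (i) and (ii), in which one variable has finite support and fewer moments suffice.

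\paragraph{Sketch of the proof.} By Theorem \ref{thm:main}, it is enough to study $\wh T-T$ uniformly over bounded sets. We differentiate $T$ along the segment from the true to the empirical marginals. The derivative is an empirical process evaluated at the potentials of the intermediate marginals. Up to a quadratic term, these are convex functions of two linear indices. Their slopes have a bounded $q$-th moment under both the true and the empirical distribution, which is what the interpolation provides. We split them according to the dyadic size of the slope and of the argument. The piece with sizes $2^i$ and $2^l$ contributes $O(2^{-(q/4-1)(i+l)}n^{-1/2})$, and these terms are summable because $q>4$.

\paragraph{Confidence intervals.} Suppose that $\G(\theta)$ has positive variance for some $\theta\in\Sd$. Then (ii) gives $\limsup P(\wh{\ob}_d\le\ob_d)\le P(\G(\theta)\le0)=1/2$. Following \citet{KBW}, split each sample into a fixed number $K$ of equal parts and compute $K$ independent estimates. The largest one is an upper confidence limit for $d'b^0$ with asymptotic level at least $1-2^{-K}$, whether or not the limit is normal.

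\section{Conclusion}\label{sec:concl}

Sharp bounds on regression coefficients do not require the regressors to be observed together. Splitting them can destroy the convexity of the identified set and make computation hard, but it leaves the rate of estimation unchanged. Our identification results allow arbitrary overlaps and continuous common variables. Our sampling results need a finitely supported common core, and we do not derive the limit distribution when potentials are not unique.

\appendix

\section{Proofs of the identification results}

Let $\pi^0\in\Pi$ be the true distribution. The set $\Pi$ is convex, tight and weakly closed. Since each component of $V$ has a fixed distribution, $\|V\|^2$ is uniformly integrable over $\Pi$. Hence $\mathcal K=\{E_\pi(VV'):\pi\in\Pi\}$ is convex and compact, and the maximum defining $T$ is attained.

We use the following case of the minimax theorem \citep{Sion}. If $C\subseteq\R^m$ is convex and $\phi:\mathcal K\times C\to\R$ is continuous, affine in its first argument and convex in its second, then $\inf_C\max_{\mathcal K}\phi=\max_{\mathcal K}\inf_C\phi$.

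\subsection{Theorem \ref{thm:main}}

(i) The $\pi\in\Pi$ with nonsingular $\Sigma_\pi$ form a convex set, and $b_\pi$ is continuous along its segments. So $\B_d$ is an interval.

When $\Sigma_\pi$ is singular, let $b_\pi$ be any solution of the normal equations $\Sigma_\pi b=E_\pi(XY)$. For every $\pi\in\Pi$,
\[
\ell_\pi(u,t)=d'u-d't-t'\Sigma_\pi(u-b_\pi)+t'\Sigma_\pi t.
\]
Since $H=\max_\pi\ell_\pi$, the minimax theorem gives $\Psi(u)=\max_\pi\inf_t\ell_\pi(u,t)$. If $d$ is not in the range of $\Sigma_\pi$, some $t$ in its kernel has $d't\neq0$, and the infimum is $-\infty$. Let $\Pi_d$ be the set of the other $\pi$, which contains $\pi^0$, and for $\pi\in\Pi_d$ choose $a_\pi$ with $\Sigma_\pi a_\pi=d$. Completing the square in $t$ and using
\[
\|u-b_\pi+a_\pi\|^2_\pi-\|u-b_\pi-a_\pi\|^2_\pi=4d'(u-b_\pi),
\]
we obtain \eqref{eq:polar}. Therefore
\begin{equation}\label{eq:Psi}
\Psi(u)=\max_{\pi\in\Pi_d}\Big\{d'b_\pi-\tfrac14\|u-b_\pi-a_\pi\|_\pi^2\Big\}.
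\end{equation}
So $\Psi$ is finite and $\sup_u\Psi(u)=\sup_{\pi\in\Pi_d}d'b_\pi\ge\ob_d$.

It remains to show that $d'b_\pi\le\ob_d$ for singular $\pi\in\Pi_d$. For $s\in(0,1)$, let $b_s\in\B$ be the coefficient under $(1-s)\pi+s\pi^0$. Comparing the mean squared errors of $b_s$ and $b_\pi$ under this mixture gives
\[
(1-s)\|b_s-b_\pi\|_\pi^2\le s\,E_{\pi^0}[(Y-X'b_\pi)^2].
\]
Hence $|d'(b_s-b_\pi)|\le\|a_\pi\|_\pi\|b_s-b_\pi\|_\pi\to0$ as $s\to0$, and \eqref{eq:main} follows.

(ii) Now $b_\pi$ and $a_\pi$ are continuous functions on $\mathcal K$, so $\B$ and $\Sd$ are nonempty and compact. The minimax theorem gives
\begin{equation}\label{eq:dist}
\min_{\|t\|\le1}T(b,t)=-\min_{\pi\in\Pi}\|\Sigma_\pi(b_\pi-b)\|,
\end{equation}
which implies \eqref{eq:set}. By \eqref{eq:Psi}, $\Psi(u^*)=\ob_d$ if and only if $u^*=b_\pi+a_\pi$ for an extremal $\pi$. Using this $\pi$ in \eqref{eq:Psi}, together with $\operatorname{tr}\Sigma_\pi=E\|X\|^2$, proves \eqref{eq:grid}. Finally, \eqref{eq:polar} gives
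\[
H(u^*,t)\ge\ell_\pi(u^*,t)=\ob_d+\|t-a_\pi\|_\pi^2.
\]
The left side is continuous and has infimum $\ob_d$. So $a_\pi$ is its unique minimizer and $H(u^*,a_\pi)=\ell_\pi(u^*,a_\pi)$. Thus $\pi$ attains $T(b_\pi,a_\pi)$, which is zero by the normal equations. \hfill$\square$

\subsection{Theorem \ref{thm:two}}

(i) We have $(t'X)(Y-X'b)=\eta_1e_1+\eta_2e_2+(e_1\eta_2+\eta_1e_2)$. Conditioning on $W$ shows that $T(b,t)$ is at most the right side of \eqref{eq:plane}. Conversely, optimal couplings of the two conditional distributions can be chosen measurably in $w$ \citep[Corollary 5.22]{Vil}. Draw $W$, then the two planar vectors from this coupling, and then the variables of each dataset from their conditional distribution given $W$ and their planar vector. The resulting distribution is in $\Pi$ and attains the bound.

(ii) If $a'X=0$ almost surely under some element of $\Pi$, the two distributions are equal. Conversely, suppose that they are equal. Draw $(\alpha,W)$ from this distribution. Then draw the variables of the two datasets independently, from their conditional distributions given $W$ and, respectively, $a'X_1=\alpha$ and $-a'X_2=\alpha$. This defines $\pi\in\Pi$ with $\Sigma_\pi a=0$.

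(iii) Sufficiency is part of Theorem \ref{thm:main}. Suppose that Assumption \ref{hyp:rank} fails and that $\B$ is bounded. Take $a$, $\alpha$ and $\pi$ as in (ii). The combination $a'X_2$ is nontrivial, since otherwise $a'X=0$ under $\pi^0$. So $\alpha$ is atomless given $W$.

Fix a solution $b$ of the normal equations of $\pi$, and let $e_j=Y_j-X_j'b$ and $\xi=e_1-e_2$. Let $G$ be the orthogonal projection of $X_1$ on $\ker\Sigma_\pi$. Under $\pi$, $G$ is also the projection of $-X_2$. It is therefore independent of itself given $(\alpha,W)$, that is, a function of $(\alpha,W)$.

We claim that there is $C<\infty$ such that, for each $\pi'\in\Pi$,
\begin{equation}\label{eq:claim}
E_{\pi'}\big[(a'X)(Y-X'(b+\zeta))\big]=0\quad\text{for some }\zeta\in\ker\Sigma_\pi\text{ with }\|\zeta\|\le C.
\end{equation}
Indeed, let $b_s\in\B$ be the coefficient under $(1-s-s^2)\pi+s\pi'+s^2\pi^0$. Along a sequence $s\to0$, it converges to a solution $b+\zeta$ of the normal equations of $\pi$, with $\|\zeta\|\le C:=\|b\|+\sup_{\beta\in\B}\|\beta\|$. Multiply the normal equations of $b_s$ by $a'/s$. The term in $\pi$ vanishes, and the limit is \eqref{eq:claim}.

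Now draw $W$, and then $Z$ and $\wt Z$ independently from $\pi$ given $W$. In the rest of this proof, tildes refer to the second draw. Let $A$ be an event that is invariant under exchanging the draws. Combine the first-dataset variables of $Z$ with the second-dataset variables of $\wt Z$ on $A$, and with those of $Z$ outside $A$. By exchangeability, the resulting distribution $\pi'$ is in $\Pi$. Equation \eqref{eq:claim} becomes
\[
E\big[\one_A(\alpha-\wt\alpha)\big(e_1+\wt e_2-\zeta'(G-\wt G)\big)\big]=0.
\]
Averaging with the same equation for the exchanged draws gives
\[
\big|E[\one_A(\alpha-\wt\alpha)(\xi-\wt\xi)]\big|\le2C\,E\big[\one_A|\alpha-\wt\alpha|\,\|G-\wt G\|\big].
\]
The two events $\{\pm(\alpha-\wt\alpha)(\xi-\wt\xi)>2C|\alpha-\wt\alpha|\|G-\wt G\|\}$ are invariant, hence null. Since $\alpha\ne\wt\alpha$ almost surely, $|\xi-\wt\xi|\le2C\|G-\wt G\|$ almost surely. For almost every $w$, this closed inequality then holds for all pairs of points in the support of $(\xi,G)$ given $W=w$. So $\xi$ is a function of $(G,W)$, and thus of $(\alpha,W)$. By conditional independence, $\operatorname{Var}(e_1|\alpha,W)\le\operatorname{Var}(\xi|\alpha,W)=0$. Hence $Y=X_1'b+e_1$ is a function of $(X_1,W)$, a contradiction. \hfill$\square$

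\subsection{Proposition \ref{prop:scalar}}

Let $\Omega=E(X_iX_i')$, $m_\pi=E_\pi(X_iX_o)$, $r_\pi=E_\pi(X_o\widetilde Y)$ and $D_\pi=E[X_o^2]-m_\pi'\Omega^{-1}m_\pi\ge0$. The matrix $\Sigma_\pi$ is nonsingular if and only if $D_\pi>0$, and the coefficient of $X_o$ is then $r_\pi/D_\pi$. If $D_\pi=0$, then $X_o$ is linear in $X_i$, so $r_\pi=0$. As in Theorem \ref{thm:two}(i), $L(\gamma)=\max_\pi(r_\pi+\gamma'm_\pi)$.

For $x\ne0$, consider the function
\[
\gamma\mapsto r_\pi+\gamma'm_\pi-\gamma'\Omega\gamma/(4x)-xE[X_o^2].
\]
Its maximum if $x>0$, and its minimum if $x<0$, equals $r_\pi-xD_\pi$. Let $Q_\gamma(x)=E[X_o^2]x^2-L(\gamma)x+\gamma'\Omega\gamma/4$. Maximizing over $\pi$, with the minimax theorem when $x<0$, we get
\[
\max_\pi\,(r_\pi-xD_\pi)=\begin{cases}\sup_\gamma\{-Q_\gamma(x)/x\}&\text{if }x>0,\\ \inf_\gamma\{-Q_\gamma(x)/x\}&\text{if }x<0.\end{cases}
\]

If $L(0)>0$, then $\ob_o>0$. For $x>0$, we have $\ob_o>x$ if and only if the left side is positive, that is, $Q_\gamma(x)<0$ for some $\gamma$. The polynomial $Q_\gamma$ takes a negative value on $(0,\infty)$ exactly when $L(\gamma)>c(\gamma)$. So $\ob_o$ is the supremum of its larger root over these $\gamma$.

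If $L(0)<0$, then $r_\pi<0$ and $D_\pi>0$ for all $\pi$, so $\ob_o$ is attained and negative. For $x<0$, we have $\ob_o<x$ if and only if the left side is negative, that is, $Q_\gamma(x)<0$ for some $\gamma$. Now $Q_\gamma$ takes a negative value on $(-\infty,0)$ exactly when $L(\gamma)<-c(\gamma)$. So $\ob_o$ is the infimum of its smaller root over these $\gamma$.

In the last case, $\max_\pi r_\pi=0$ and every $D_\pi$ is positive, so $\ob_o=0$. \hfill$\square$

\subsection{Proposition \ref{prop:hard}}

(i) Write $X=(X^1,X^2,X^3)'$. The datasets are $(Y,X^1,W)$ and $(X^2,X^3,W)$. With probability $1-s$, $W$ is uniform on $\{1,2,3\}$, $X$ is $\sqrt3$ times the $W$-th canonical vector, and $Y=-X^3$. With probability $s$, $W=0$, $(Y,X^1)\sim\mu$ and $(X^2,X^3)\sim\nu$. Then $\Sigma_\pi\succeq(1-s)I$, $\Sigma_\pi=I+O(s)$ uniformly in $\pi$, and
\[
b_\pi=(0,0,-1)'+s\,\Sigma_\pi^{-1}E_\pi[X(Y+X^3)|W=0].
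\]
For $d=(1,1,0)'$, we obtain $\ob_d/s\to\max_\pi E_\pi[(X^1+X^2)(Y+X^3)|W=0]$, which is the stated limit.

(ii) Given positive integers $\omega=(\omega_1,\dots,\omega_m)'$, deciding whether $\omega's=0$ for some $s\in\{-1,1\}^m$ is NP-complete \citep{Karp}. \citet{PWC} start from the same problem to prove hardness of regression with shuffled data. Let $\Lambda$ be the $m\times(m-1)$ matrix whose $h$-th column has entries $\omega_{h+1}$ and $-\omega_h$ in rows $h$ and $h+1$, and zeros elsewhere. Its columns form a basis of $\omega^\perp$. Denote its rows by $z_w'$.

Let $W$ be uniform on $\{0,\dots,m\}$ and let $\delta>0$. If $W=0$, set $(Y,X_o,X_i)=(1/\delta,\delta,0)$. If $W=w\ge1$, let $Y=0$, let $X_o$ be uniform on $\{-1,1\}$, and let $X_i$ be uniform on $\{-z_w,z_w\}$. One dataset contains $(X_i,W)$ and the other $(X_o,W)$. As $Y$ is a function of $W$, it can be placed in either one.

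We have $E_\pi[X_iX_o|W=w]=s_wz_w$, where $s\in[-1,1]^m$ is arbitrary. By partitioned regression, the coefficient of $X_o$ is the inverse of
\[
\delta^2+m-s'\Lambda(\Lambda'\Lambda)^{-1}\Lambda's=\delta^2+m-\|s\|^2+(\omega's)^2/\|\omega\|^2.
\]
This quantity is positive, so Assumption \ref{hyp:rank} holds. It is concave in $s$, so it is minimized at a vertex. Hence $\ob_o=\delta^{-2}$ if the instance has a solution, and $\ob_o\le\|\omega\|^2$ otherwise. With $\delta=1/(2K\sum_w\omega_w)$ for an integer $K$, any approximation within a factor $K$ separates the two cases. \hfill$\square$

\section{Proofs of the statistical results}

We write $\mu f=\int f\,d\mu$, and use outer expectations and probabilities where needed. The letter $\Gamma$ always denotes a symmetric $(p+1)\times(p+1)$ matrix of rank at most two. Note that $c_\theta(v)=v'\Gamma_\theta v/2$ for such a matrix $\Gamma_\theta$, which is continuous in $\theta$. For distributions $\mu=(\mu_1,\dots,\mu_J)$ on $\R^{p+1}$, let
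\[
h_\Gamma(v_1,\dots,v_J)=\sum_{j<l}v_j'\Gamma v_l,\qquad M_\Gamma(\mu)=\max\{\pi h_\Gamma:\pi\text{ is a coupling of }\mu_1,\dots,\mu_J\}.
\]
The proofs rely on Lemmas \ref{lem:pot}--\ref{lem:lin}, which are stated and proved in Section \ref{app:lemmas}.

\subsection{Theorem \ref{thm:est}}

\paragraph{1. The process $\wh T-T$.} Let $T(\Gamma)=\max_{\pi\in\Pi}E_\pi[V'\Gamma V]/2$. Any cell-by-cell coupling of the $V_j$ extends to an element of $\Pi$, by drawing the other variables of dataset $j$ given $(V_j,W)$. Hence
\[
T(\Gamma)=\sum_wp_w\Big\{M_\Gamma(P_{1w},\dots,P_{Jw})+\frac12\sum_j\int v'\Gamma v\,dP_{jw}(v)\Big\},
\]
and the same holds with hats. Let $\Delta_n=\sqrt n(\wh T-T)$, and write $\Delta_n(\theta)$ for $\Delta_n(\Gamma_\theta)$.

Given the $W_{ji}$, the cells contain independent i.i.d.\ samples, of sizes $n_j(p_w+o_P(1))$. So Lemma \ref{lem:lin} applies in each cell. The quadratic terms contribute to $\Delta_n$ a linear function of $\Gamma$ with $O_P(1)$ coefficients. The estimation of $p_w$ contributes $\sqrt n(\wh p_w-p_w)=O_P(1)$ times a Lipschitz function of $\Gamma$. By Lemma \ref{lem:lin}(a),
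\begin{equation}\label{eq:unif}
\Delta_n=O_P(1)\quad\text{uniformly over bounded sets of matrices }\Gamma.
\end{equation}

Under Assumption \ref{hyp:uniq}, apply parts (b) and (c) with $\mathcal A_0=\{\Gamma_\theta:\theta\in\Sd\}$. Part (b) gives, for every sequence $\delta_n\to0$,
\begin{equation}\label{eq:equi}
\sup\big\{|\Delta_n(\vartheta)-\Delta_n(\theta)|:\theta\in\Sd,\ \|\vartheta-\theta\|\le\delta_n\big\}=o_P(1).
\end{equation}
Part (c) gives, for each $\theta\in\Sd$,
\[
\Delta_n(\theta)=\frac{\sqrt n}{N}\sum_{j,i}\big\{\tau^\theta(W_{ji})-E[\tau^\theta(W)]\big\}+\sum_j\frac{\sqrt n}{n_j}\sum_i\psi_j^\theta(V_{ji},W_{ji})+o_P(1).
\]
The two sums are uncorrelated because $E[\psi_j^\theta(V_j,W)|W]=0$. By the central limit theorem and \eqref{eq:equi}, $\Delta_n$ converges weakly to $\G$ in $C(\Sd)$.

\paragraph{2. Proof of (i).} By compactness of $\mathcal K$, there is $\kappa>0$ with $\Sigma_\pi\succeq2\kappa I$ on $\Pi$. We have $\min_\pi t'\Sigma_\pi t=-T(\Gamma)$ for the $\Gamma$ such that $v'\Gamma v/2=-(t'x)^2$. So, by \eqref{eq:unif} and the law of large numbers, with probability approaching one, $\Sigma_\pi\succeq\kappa I$ and $E_\pi\|V\|^2\le E\|V\|^2+1$ for all $\pi\in\Pi\cup\wh\Pi$. We work on this event. All the vectors $b_\pi$ and $\Sigma_\pi^{-1}d$ then have norm at most a constant $R$.

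Let $\epsilon_n$ be the supremum of $|\wh T-T|$ over $\|b\|\le R$ and $\|t\|\le1$, which is $O_P(n^{-1/2})$. If $b\in\wh\B$, then \eqref{eq:set} applied to $\wh\Pi$ gives $T(b,t)\ge-\epsilon_n$ for all $\|t\|\le1$. By \eqref{eq:dist}, some $\pi\in\Pi$ satisfies $\|b_\pi-b\|\le\epsilon_n/\kappa$. Exchanging the roles of $\Pi$ and $\wh\Pi$, we get $d_H(\wh\B,\B)\le\epsilon_n/\kappa$.

\paragraph{3. Proof of (ii).} Let $U^*$ be the set of maximizers of $\Psi$, and let $\wh u$ maximize $\wh\Psi$. By Theorem \ref{thm:main}(ii), they lie in the ball $\|u\|\le2R$, to which we restrict $u$. Both $H(u,t)-\kappa\|t\|^2$ and $\wh H(u,t)-\kappa\|t\|^2$ are convex in $t$. They equal $d'u$ at $t=0$ and are at least $d'u-C\|t\|$, for a constant $C$. So $H(u,\cdot)$ and $\wh H(u,\cdot)$ have unique minimizers $t(u)$ and $\wh t(u)$, which lie in a fixed ball, and $t(\cdot)$ is continuous.

By \eqref{eq:unif} and strong convexity, $\sup_u\|\wh t(u)-t(u)\|=o_P(1)$. Also $\sup_u|\wh\Psi(u)-\Psi(u)|=o_P(1)$, so the distance from $\wh u$ to $U^*$ is $o_P(1)$. For every $u\in U^*$,
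\[
\wh{\ob}_d-\ob_d\ \ge\ \wh\Psi(u)-\Psi(u)\ \ge\ (\wh H-H)(u,\wh t(u)),
\]
while
\[
\wh{\ob}_d-\ob_d\ \le\ \wh\Psi(\wh u)-\Psi(\wh u)\ \le\ (\wh H-H)(\wh u,t(\wh u)).
\]
Now $\sqrt n(\wh H-H)(u,t)=\Delta_n(u-t,t)$, and the continuous map $u\mapsto(u-t(u),t(u))$ sends $U^*$ onto $\Sd$. By \eqref{eq:equi}, the two displays give $\sqrt n(\wh{\ob}_d-\ob_d)=\max_{\Sd}\Delta_n+o_P(1)$. Step 1 and the continuous mapping theorem conclude the proof. \hfill$\square$

\subsection{Proposition \ref{prop:uniq}}

Fix a cell and an optimal coupling $\pi$. By Lemma \ref{lem:pot}, it suffices to compare two optimal tuples $f,g$ for $M_\Gamma$ made of lower semicontinuous convex functions. Let $S$ be one of the convex pieces of the support of $P_{jw}$. By the same lemma, $f_j$ and $g_j$ have a common subgradient at almost every point, hence on a dense subset of $S$. In particular, they are finite on the relative interior of $S$. There, the subdifferentials of their restrictions to the affine hull of $S$ are locally bounded and have closed graphs, so they intersect at every point.

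On each segment in the relative interior, $f_j$ and $g_j$ thus have the same derivative almost everywhere. So they differ by a constant on the relative interior. This extends to $S$, because a lower semicontinuous convex function is continuous along segments issued from a point of its domain.

Finally, $\sum_j(f_j-g_j)(v_j)=0$ $\pi$-almost surely. In case (i), all the differences but one are constant, and so the last one is too. In case (ii), let $c$ be the value of $f_1-g_1$ on some piece. Up to null sets, $\{f_1-g_1=c\}$ and $\{f_2-g_2=-c\}$ are unions of pieces with the same positive probability. This probability must be one. \hfill$\square$

\subsection{Additional lemmas}\label{app:lemmas}

All distributions here have finite moments of order $q>4$. The value $M_\Gamma(\mu)$ is Lipschitz in $\Gamma$. By gluing couplings and the Cauchy--Schwarz inequality, it is continuous in each $\mu_j$ for the Wasserstein-2 distance.

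A tuple $(f_j)$ of Borel functions with values in $(-\infty,\infty]$ is \emph{feasible} for $\Gamma$ if $\sum_jf_j(v_j)\ge h_\Gamma(v)$ everywhere. Since $h_\Gamma$ is continuous and $|h_\Gamma|$ is bounded by a sum of integrable functions of the $v_j$, the duality theorem of \citet{Kel} applies. It states that $M_\Gamma(\mu)$ is the minimum of $\sum_j\mu_jf_j$ over feasible integrable tuples, and that this minimum is attained. We call the minimizers \emph{optimal}. The potentials of Section \ref{sec:est} are the optimal tuples for $\Gamma_\theta$ plus $v'\Gamma_\theta v/2$.

Let $\mathcal C$ be the set of proper lower semicontinuous convex functions on $\R^{p+1}$ that depend on $v$ only through its orthogonal projection on some two-dimensional subspace. For $f\in\mathcal C$, let $Df(v)=\inf\{\|g\|:g\in\partial f(v)\}$, with $\inf\emptyset=\infty$. This function is lower semicontinuous.

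\begin{lem}\label{lem:pot}
Every optimal tuple for $M_\Gamma(\mu)$ coincides almost everywhere with an optimal tuple of elements of $\mathcal C$. For the latter and any optimal coupling, $\Gamma\sum_{l\ne j}v_l\in\partial f_j(v_j)$ almost surely. In particular,
\[
\big(\mu_j(Df_j)^q\big)^{1/q}\le\|\Gamma\|\sum_l\big(\mu_l\|v\|^q\big)^{1/q}.
\]
\end{lem}

\noindent\emph{Proof.} For $j=1,\dots,J$ in turn, replace $f_j$ by $v_j\mapsto\sup_{v_{-j}}\{h_\Gamma(v)-\sum_{l\ne j}f_l(v_l)\}$. This is a supremum of affine functions with slopes in the range of $\Gamma$, and it is at most $f_j$. So it is in $\mathcal C$ and integrable, and the tuple stays feasible. By optimality, it equals $f_j$ almost everywhere. Under an optimal coupling, the nonnegative function $\sum_jf_j-h_\Gamma$ has integral zero. At a point where it vanishes, feasibility gives $f_j(z)-f_j(v_j)\ge(z-v_j)'\Gamma\sum_{l\ne j}v_l$ for all $z$. \hfill$\square$

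\medskip
From now on, fix $\mu$ and rescale so that $\mu_j\|v\|^q\le1$ for all $j$. Let $P$ be one of the $\mu_j$, and let $f\in\mathcal C$ satisfy $P(Df)^q\le1$. By Markov's inequality, there is $v_0$ with $\|v_0\|\le2$ and $Df(v_0)\le2$. We call $f$ \emph{normalized} if it vanishes at such a point, which can be arranged by adding a constant. For normalized $f$, set $f^{(0)}=0$ and
\[
f^{(i)}(v)=\inf_z\{f(z)+2^i\|v-z\|\},\qquad i\ge1.
\]
For $i\ge1$, $f^{(i)}$ is in $\mathcal C$, is $2^i$-Lipschitz, and equals $f$ wherever $Df\le2^i$. Since $-2\|v-v_0\|\le f^{(i)}(v)\le f(v)\le Df(v)\|v-v_0\|$,
\begin{equation}\label{eq:env}
|f^{(i)}(v)|\le2^i(\|v\|+2),\qquad |f^{(i)}(v)|\vee|f(v)|\le(2\vee Df(v))(\|v\|+2).
\end{equation}
So normalized functions are bounded in $L^{q/2}(P)$. With Lemma \ref{lem:pot}, this shows that potentials are square integrable.

Let $P_n$ be the empirical distribution of $n$ i.i.d.\ draws from $P$, and $\G_n=\sqrt n(P_n-P)$. Define $\rho(f,g)=\inf_{c\in\R}P(|f-g-c|\wedge1)$, the random class $\mathcal F_n=\{f\in\mathcal C:(P+P_n)(Df)^q\le1\}$, and
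\[
R_n(\eta)=\sup\{|\G_n(f-g)|:f,g\in\mathcal F_n,\ \rho(f,g)\le\eta\}.
\]

\begin{lem}\label{lem:ep}
$\sup_nE[R_n(1)]<\infty$ and $\lim_{\eta\to0}\limsup_{n\to\infty}E[R_n(\eta)]=0$.
\end{lem}

\noindent\emph{Proof.} Constants $C$ depend only on $p$ and $q$. Let $\beta_i=2^{-q(i-1)}$ and $\chi=q/4-1>0$. Let $S_1=\{\|v\|\le2\}$ and $S_l=\{2^{l-1}<\|v\|\le2^l\}$ for $l\ge2$, so that $P(S_l)\le\beta_l$.

\emph{Step 1: one shell.} Let $\mathcal G_l$ be the class of functions
\[
\big[\phi_1(2^{-l}O_1v)-\phi_2(2^{-l}O_2v)\big]\one_{S_l}(v),
\]
where $O_1,O_2$ are $2\times(p+1)$ matrices with orthonormal rows, and $\phi_1,\phi_2$ are convex, $1$-Lipschitz and bounded by $1$ on $[-1,1]^2$. By \citet{Bron}, such functions $\phi$ can be covered by $\exp(C/\epsilon)$ balls of radius $\epsilon\le1$ in the supremum norm. Discretizing $O_1$ and $O_2$, the same holds for $\mathcal G_l$. The brackets $g\pm\epsilon\one_{S_l}$ have $L^2(P)$ size at most $2\epsilon\sqrt{\beta_l}$. So, for $0<x\le\beta_l$,
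\[
\mathcal J:=\int_0^{\sqrt{2x}}\sqrt{1+\log N_{[\,]}(\epsilon,\mathcal G_l,L^2(P))}\,d\epsilon\le C(x\beta_l)^{1/4}.
\]
For a class bounded by $2$, with $Pg^2<2x$ and bracketing integral at most $\mathcal J$, Lemma 3.4.2 of \citet{VW} bounds the expected supremum of $|\G_ng|$ by $C\mathcal J(1+\mathcal J/(x\sqrt n))$. Hence
\begin{equation}\label{eq:shell}
E\sup\{|\G_ng|:g\in\mathcal G_l,\ Pg^2\le x\}\le C(x\beta_l)^{1/4}\Big(1+\frac{(x\beta_l)^{1/4}}{x\sqrt n}\Big).
\end{equation}

\emph{Step 2: summing over slopes and shells.} For normalized $f\in\mathcal F_n$ and $i,l\ge1$, let
\[
g_{il}=2^{-(i+l+2)}(f^{(i)}-f^{(i-1)})\one_{S_l}.
\]
By \eqref{eq:env}, $g_{il}\in\mathcal G_l$ and $|g_{il}|\le1$. For $i\ge2$, it vanishes outside $\{Df>2^{i-1}\}$, a set of $(P+P_n)$-measure at most $\beta_i$. With $x=\beta_i\wedge\beta_l$, we thus have $Pg_{il}^2\le x$. We also have
\[
|\G_ng_{il}|\le\sqrt n\min\{2\beta_i,(P+P_n)(S_l)\},
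\]
and the right side has expectation at most $2x\sqrt n$. Use this bound if $x\sqrt n\le(x\beta_l)^{1/4}$, and \eqref{eq:shell} otherwise. In both cases, $E\sup_f|\G_ng_{il}|\le C(\beta_i\beta_l)^{1/4}$, and so
\[
E\sup_f2^{i+l+2}|\G_ng_{il}|\le C2^{-\chi(i+l)}.
\]
The sum of $2^{i+l+2}g_{il}$ over $i,l\le I$ is $f^{(I)}\one_{\{\|v\|\le2^I\}}$, which converges to $f$ in $L^1(P+P_n)$ by \eqref{eq:env}. Hence, for all $I\ge0$,
\begin{equation}\label{eq:tail}
E\sup_f\big|\G_n\big(f-f^{(I)}\one_{\{\|v\|\le2^I\}}\big)\big|\le C2^{-\chi I}.
\end{equation}
The case $I=0$ proves the first claim.

\emph{Step 3: close pairs.} Fix $I\ge1$ and let $\eta=\beta_{I+1}$. Let $f,g\in\mathcal F_n$ be normalized with $\rho(f,g)\le\eta$, and choose $c$ such that $P(|f-g-c|\wedge1)\le2\eta$. The set where $\|v\|$, $Df$ and $Dg$ are all at most $2$ has probability above $1/2$, and $|f|\vee|g|\le8$ on it. So $|c|\le17$. For $l\le I$, the function
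\[
k_l=2^{-(I+l+4)}(f^{(I)}-g^{(I)}-c)\one_{S_l}
\]
is then in $\mathcal G_l$ and bounded by $1$. Moreover,
\[
Pk_l^2\le P(Df>2^I)+P(Dg>2^I)+2\eta\le4\beta_{I+1}\le\beta_I.
\]
By \eqref{eq:shell}, $\limsup_nE\sup_{f,g}|\G_nk_l|\le C(\beta_I\beta_l)^{1/4}$. The function $f-g-c$ is the sum of $\sum_{l\le I}2^{I+l+4}k_l$, of two remainders as in \eqref{eq:tail}, and of $-c\one_{\{\|v\|>2^I\}}$. The last term contributes at most $17\sqrt{\beta_{I+1}}$. Thus $\limsup_nE[R_n(\beta_{I+1})]\le C2^{-\chi I}$, and we let $I\to\infty$. \hfill$\square$

\medskip
Let $\mathcal A$ be a compact set of matrices $\Gamma$. Let $\mathcal A_0\subseteq\mathcal A$ be compact and such that, for each $\Gamma_0\in\mathcal A_0$, the optimal tuple $f^{\Gamma_0}$ for $M_{\Gamma_0}(\mu)$ is unique up to constants and null sets. Write $\rho_j$ for $\rho$ when $P=\mu_j$. Let $\mathcal N(\Gamma_0,\delta,B)$ be the set of tuples of elements of $\mathcal C$ that are feasible for some $\Gamma$ with $\|\Gamma-\Gamma_0\|\le\delta$ and satisfy
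\[
\max_j\mu_j(Df_j)^q\le B^q,\qquad \sum_j\mu_jf_j\le M_{\Gamma_0}(\mu)+\delta.
\]

\begin{lem}\label{lem:stab}
For all $B,\eta>0$, there is $\delta>0$ such that $\max_j\rho_j(f_j,g_j)\le\eta$ for all $\Gamma_0\in\mathcal A_0$ and all $f,g\in\mathcal N(\Gamma_0,\delta,B)$.
\end{lem}

\noindent\emph{Proof.} Let $\Gamma_{0m}\to\Gamma_0$ in $\mathcal A_0$, $\delta_m\to0$ and $f^m\in\mathcal N(\Gamma_{0m},\delta_m,B)$. Since $\mathcal A_0$ is compact, it suffices to show that $\rho_j(f^m_j,f^{\Gamma_0}_j)\to0$ for all $j$ along a subsequence.

Write $f_j^m=Bg_j^m+c_j^m$, with $g_j^m$ normalized and $c_j^m$ constant. By the Arzel\`a--Ascoli theorem and a diagonal argument, all the sequences $(g_j^m)^{(i)}$ converge pointwise along a subsequence. Since $\mu_j(g_j^m\ne(g_j^m)^{(i)})\le2^{-qi}$, $g_j^m$ is then Cauchy in probability. Along a further subsequence, it converges to a finite limit $g_j$ on a Borel set of full measure. It also converges in $L^1(\mu_j)$, being bounded in $L^{q/2}(\mu_j)$. Set $g_j=\infty$ outside that Borel set.

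If $f^m$ is feasible for $\Gamma_m$, with $\|\Gamma_m-\Gamma_{0m}\|\le\delta_m$, then
\[
M_{\Gamma_m}(\mu)\le\sum_j\mu_jf_j^m\le M_{\Gamma_{0m}}(\mu)+\delta_m,
\]
and both ends tend to $M_{\Gamma_0}(\mu)$. So $\sum_jc_j^m$ converges to some $c$, and $(Bg_1+c,Bg_2,\dots,Bg_J)$ is feasible and optimal for $\Gamma_0$. Uniqueness gives the result. \hfill$\square$

\medskip
Finally, let $\wh\mu_j$ be the empirical distribution of $n_j$ i.i.d.\ draws from $\mu_j$, let $n=\min_jn_j$, and let $\mathbb D_n(\Gamma)=\sqrt n\{M_\Gamma(\wh\mu)-M_\Gamma(\mu)\}$.

\begin{lem}\label{lem:lin}
As $n\to\infty$, with no restriction on the ratios of the $n_j$:
\begin{enumerate}
\item[(a)] $\sup_{\Gamma\in\mathcal A}|\mathbb D_n(\Gamma)|=O_P(1)$;
\item[(b)] if $\delta_n\to0$, the supremum of $|\mathbb D_n(\Gamma)-\mathbb D_n(\Gamma_0)|$ over $\Gamma\in\mathcal A$ and $\Gamma_0\in\mathcal A_0$ with $\|\Gamma-\Gamma_0\|\le\delta_n$ is $o_P(1)$;
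\item[(c)] $\mathbb D_n(\Gamma_0)=\sqrt n\sum_j(\wh\mu_j-\mu_j)f_j^{\Gamma_0}+o_P(1)$ for each $\Gamma_0\in\mathcal A_0$.
\end{enumerate}
\end{lem}

\noindent\emph{Proof.} Write $\mathcal F^j$ and $R^j$ for $\mathcal F_{n_j}$ and $R_{n_j}$ when $P=\mu_j$. Let $\mu^s=(1-s)\mu+s\wh\mu$ and $m_\Gamma(s)=M_\Gamma(\mu^s)$. This function is continuous on $[0,1]$, and it is concave because couplings can be mixed. For $s\in(0,1)$, let $f^{\Gamma,s}$ be an optimal tuple for $M_\Gamma(\mu^s)$ as in Lemma \ref{lem:pot}. It is integrable under both $\mu$ and $\wh\mu$, and $m_\Gamma(s')\le\sum_j\mu_j^{s'}f_j^{\Gamma,s}$ for all $s'$, with equality at $s'=s$. Hence
\begin{equation}\label{eq:path}
\mathbb D_n(\Gamma)=\int_0^1\sqrt n\,m_\Gamma'(s)\,ds,\qquad m'_\Gamma(s)=\sum_j(\wh\mu_j-\mu_j)f_j^{\Gamma,s}\quad\text{for almost all }s.
\end{equation}
No measurability of $s\mapsto f^{\Gamma,s}$ is needed here.

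With probability approaching one, $\wh\mu_j\|v\|^q\le2$ for all $j$. Lemma \ref{lem:pot} then gives $\mu^s_j(Df_j^{\Gamma,s})^q\le B^q$, for a constant $B\ge1$ that does not depend on $s$ or on $\Gamma\in\mathcal A$. So $f_j^{\Gamma,s}/B_s\in\mathcal F^j$, where $B_s=B\,(s\wedge(1-s))^{-1/q}$. Since $0\in\mathcal F^j$,
\begin{equation}\label{eq:der}
\sqrt n\,\Big|\sum_j(\wh\mu_j-\mu_j)f_j^{\Gamma,s}\Big|\le B_s\sum_jR^j(1).
\end{equation}
As $B_s$ is integrable, Lemma \ref{lem:ep} gives $\sup_{\Gamma\in\mathcal A}\sup_s|m_\Gamma(s)-m_\Gamma(0)|=O_P(n^{-1/2})$. This proves (a).

Fix $\sigma\in(0,1/2)$ and $\eta>0$, and take $\delta$ from Lemma \ref{lem:stab} for $(B_\sigma,\eta)$. By what precedes, uniformly over $s\in[\sigma,1-\sigma]$ and $\Gamma\in\mathcal A$,
\[
\sum_j\mu_jf_j^{\Gamma,s}=m_\Gamma(s)-s\sum_j(\wh\mu_j-\mu_j)f_j^{\Gamma,s}=M_\Gamma(\mu)+o_P(1).
\]
So, with probability approaching one, $f^{\Gamma,s}$ and $f^{\Gamma_0,s}$ both belong to $\mathcal N(\Gamma_0,\delta,B_\sigma)$ for all these $s$ and all pairs $(\Gamma,\Gamma_0)$ as in (b). Their components are then within $\eta$ for $\rho_j$, and remain so after division by $B_\sigma\ge1$. Using \eqref{eq:der} for the other values of $s$, we deduce from \eqref{eq:path} that
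\[
|\mathbb D_n(\Gamma)-\mathbb D_n(\Gamma_0)|\le B_\sigma\sum_jR^j(\eta)+CB\sigma^{1-1/q}\sum_jR^j(1)
\]
for all these pairs. By Lemma \ref{lem:ep}, (b) follows on letting $n\to\infty$, then $\eta\to0$, and then $\sigma\to0$.

For (c), take the version of $f^{\Gamma_0}$ given by Lemma \ref{lem:pot}. It belongs to $\mathcal N(\Gamma_0,\delta,B_\sigma)$. By the law of large numbers, after enlarging $B$, $f_j^{\Gamma_0}/B\in\mathcal F^j$ with probability approaching one. The argument for (b), applied to $f^{\Gamma_0,s}$ and $f^{\Gamma_0}$, then gives the same bound for $|\mathbb D_n(\Gamma_0)-\sqrt n\sum_j(\wh\mu_j-\mu_j)f_j^{\Gamma_0}|$. \hfill$\square$

\end{document}
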